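# The Limits of LookAhead: Time-Varying Holding Cost Scheduling in the Multi-Class M/M/1 Queue Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Time-Varying Holding Cost (TVHC) problem, a job pays a holding cost that grows with its age, and the scheduler minimizes the time-average total cost. For a two-class special case, the optimal non-decreasing index policy was recently found in closed form. We show that when the number of classes is part of the input, even a rough approximation is intractable.

Our setting is the multi-class M/M/1 queue with independent Poisson arrivals and at most two deadlines per class. For every $\delta>0$, it is NP-hard to approximate the optimal time-average cost within a factor $2^{N^{1-\delta}}$, where $N$ is the bit length of the input. The same holds for the cost of the best non-decreasing index policy. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no non-idling polynomial-time policy that starts afresh in each busy period is always within this factor of the best non-decreasing index policy.

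These hard instances have load close to one, exponentially large penalties and exponentially rare classes. We also show that, if holding costs may have many steps, finding an exactly optimal action is PSPACE-hard even with identically distributed job sizes and any positive stable arrival rates.

## 1 Introduction

A delay often matters little at first and a great deal later. A request that misses one service target draws a penalty, and missing a second draws a larger one. A server shared by many kinds of jobs must therefore anticipate which of them will become expensive.

The TVHC problem of Van Mieghem [2] models this by making each job's holding cost a non-decreasing function of its *age*, the time since it arrived. The generalized $c\mu$ rule solves the problem in a diffusion limit.

Outside that limit, Gurushankar, Li, Harchol-Balter and Scheller-Wolf [1] treat two classes, one of which has constant holding cost. They prove that the best non-decreasing index policy, called LookAhead, evaluates each holding cost an exponential amount of time into the future. They leave open how to schedule in more general instances, and how far the best index policy is from the true optimum.

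We ask whether any efficient rule can do for the general problem what LookAhead does for this special case.

### 1.1 Our problem

Class $i$ jobs arrive in a Poisson process of rate $\lambda_i$ and have $\mathrm{Exp}(\mu_i)$ sizes. All arrival processes and sizes are independent. We write $\rho_i=\lambda_i/\mu_i$ and assume $\rho=\sum_i\rho_i<1$. There is one server, preemption is free, and sizes are unknown to the scheduler.

A class $i$ job of age $t$ pays at rate $c_i(t)$. A *deadline $d$ of weight $w$* is a term $w\mathbf 1\{t\ge d\}$ with $w>0$, and each $c_i$ is a finite sum of such terms. All data are rationals written in binary, and $N$ is their total length.

Let $\mathrm{Cost}(\pi)$ be the long-run expected average cost of policy $\pi$, taken as a limit superior. Let $\mathrm{OPT}$ be its infimum over all non-anticipating policies.

As in [1], a *non-decreasing index policy* gives each class a non-decreasing function of age and serves the job of highest index. Ties within a class are broken first-come-first-served, and other ties in a fixed order. Let $\mathrm{OPT}_{\rm index}\ge\mathrm{OPT}$ be the infimum over these policies.

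An *efficient policy* is a polynomial-time algorithm, possibly randomized, that is called at arrivals, at departures, and when a timer it has set expires. Timers last at least $1/\mathrm{poly}(N)$. The algorithm receives the instance and the events of the current busy period, with elapsed times rounded to $\mathrm{poly}(N)$ bits, and it names a job to serve. We use only that such a policy never idles, starts afresh in each busy period, and can be simulated in polynomial time.

### 1.2 Towards a hardness proof

A reduction for a static scheduling problem may choose the jobs. Here it may choose only their rates. Every configuration of jobs eventually occurs, and the time-average cost sums over all of them. To prove inapproximability, we must make the hard configurations dominate that sum.

We do this with rare long jobs. A large penalty is paid when the backlog of a common class becomes large. We arrange that the likeliest ways to build this backlog are chains of rare jobs, with one binary choice for each vertex of a graph. A light class for each edge can absorb some of the backlog by waiting. It absorbs less if either endpoint was chosen, and each chosen vertex makes the chain less likely. The likeliest chain then corresponds to a minimum vertex cover.

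**Theorem 1.1 (Hardness of approximation).** *Fix $\delta\in(0,1)$ and let $R=2^{N^{1-\delta}}$. Consider instances with any number of classes and at most two deadlines per class.*

*(a) Given an instance and a rational $c>0$, it is NP-hard to distinguish $\mathrm{OPT}_{\rm index}\le c$ from $\mathrm{OPT}>R^2c$. Hence approximating either $\mathrm{OPT}$ or $\mathrm{OPT}_{\rm index}$ within a factor $R$ is NP-hard.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has cost at most $R\cdot\mathrm{OPT}_{\rm index}$ on every such instance.*

In these instances, the deadlines, the service rates and $1/(1-\rho)$ are polynomial in $N$. The weights are exponentially large, and some arrival rates are exponentially small.

Our second result needs neither unequal service rates nor rare classes. Suppose all sizes are $\mathrm{Exp}(1)$. A state $x$ lists the classes and ages of the jobs present. Let $V(x)$ be the least expected cost of a non-idling policy until the system empties. Serving job $j$ is an *optimal action* if $j$ minimizes $V(x-j)$, where $x-j$ is $x$ with $j$ removed.

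**Theorem 1.2 (Hardness of exact optimality).** *Let all sizes be $\mathrm{Exp}(1)$. From a quantified Boolean formula one can compute in polynomial time a set of classes with non-decreasing step holding costs, two distinguished classes, and a box of states of positive volume, such that the following holds for all positive arrival rates with $\rho<1$.*

*Throughout the box, the unique optimal action is to serve the first distinguished class if the formula is true, and the second if it is false. Every non-idling stationary policy that minimizes time-average cost takes this action in almost every state of the box.*

This paper thus makes three contributions:

1. It shows that the steady-state TVHC problem is inapproximable in its standard model, with one server, Poisson arrivals and exponential sizes.
2. It shows that restricting to non-decreasing index policies does not help, and that finding a good policy is hard as well as computing its cost.
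3. It shows that exact optimization is PSPACE-hard at every load.

## 2 Related Work

We review exact results, asymptotic results and complexity results in turn.

### 2.1 Exact results and index heuristics

With constant holding costs, the $c\mu$ rule [4] and the Gittins policy [5] are optimal for any number of classes. For nonlinear costs, Ouyang, Argon and Ziya [6] optimize within fixed priority policies. Li et al. [3] derive a Whittle index for any number of classes, and [1] proves it index-optimal in the two-class case described above.

Our proofs adapt two ideas from [1]. The policy of Section 3.3 is a many-level version of their Overtake policy. Lemma 4.1, like their conservation argument, subtracts a cost that no policy can influence.

### 2.2 Asymptotic optimality

The generalized $c\mu$ rule is optimal under diffusion scaling [2]. Stolyar and Ramanan [7] show that largest-weighted-delay-first optimizes weighted decay rates of delay tails. Both results fix the number of classes, so neither conflicts with Theorem 1.1. We share with [7] the large-deviations view that a rare delay is governed by its likeliest cause.

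### 2.3 Complexity of stochastic scheduling

Papadimitriou and Tsitsiklis [8] prove that controlling queueing networks is EXP-complete and that restless bandits are PSPACE-hard. Their reductions design routes or transition structures, and TVHC offers neither. Moseley et al. [9] prove hardness of computing expected costs on parallel machines, and point out that this does not exclude an efficient optimal policy. For a known finite set of jobs on one preemptive machine, Bansal and Pruhs [10] give a doubly logarithmic approximation for arbitrary non-decreasing completion costs.

Section 4 encodes a game against nature [11]. Its use of literals as resources and clauses as rare rewards follows Papadimitriou, Pollner, Saberi and Wajc [12]. We know of no earlier published hardness result for the TVHC problem in the M/M/1 queue.

## 3 Hardness of Approximation

This section proves Theorem 1.1. Section 3.1 builds the instance, and Section 3.2 gives two probability estimates. Section 3.3 bounds the cost of an index policy from above. Section 3.4 bounds the cost of every policy from below. Section 3.5 combines the bounds.

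### 3.1 The instance

We reduce from Vertex Cover, which is NP-complete [13]. We are given a graph with vertices $1,\dots,\nu$, edge set $\mathcal E$, and a target $\kappa<\nu$. Let $\tau$ be the size of a minimum vertex cover. By adding isolated vertices, we may assume that $\nu$ is large. Asymptotic notation refers to $\nu\to\infty$ with $\delta$ fixed.

Set
$$U=\nu^{\lceil 24/\delta\rceil},\quad \varepsilon=\nu^{-5},\quad D=\nu^9U,\quad n=4\nu+1,\quad \Theta=\nu U,$$
$$t_0=nD+\Theta,\quad T=t_0^3,\quad H=T^6,\quad \Lambda=H^4,$$
$$K=2U(\nu-1)|\mathcal E|+U(\kappa+1)\le\nu^3U.$$
Informally, the backlog climbs through $n$ levels, each of height about $D$. Choosing a vertex changes the log-probability of the climb by $U$.

For levels $k,q\in\{1,\dots,n\}$, define
$$f_k=1+2k\varepsilon,\qquad F_q=D\sum_{k\le q}f_k,\qquad \ell_q=F_q+\Theta/2+K\mathbf 1\{q=n\}.$$
Let $w_q$ be a power of two in $[e^{\ell_q},4e^{\ell_q}]$. Vertex $i$ is associated with level $v_i=4i-1$.

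**Fast classes.** These all have service rate $\Lambda$.

- Each edge $e$ has an *edge class* of load $\rho_e=2U/T$. For each endpoint $i$ of $e$, it has a deadline $(i-1)T+t_0$ of weight $w_{v_i}$.
- The *bulk class* has load $\rho_0=1-\sum_e\rho_e-T^{-2}$ and one deadline $t_0$ of weight $w_n$.

**Rare classes.** A rare class $b$ has an interval of levels $(p_b,q_b]$, a wait $W_b$ and a price $\phi_b$. There is one entry class, and there are three classes per vertex.

| Class | $(p_b,q_b]$ | $W_b$ | $\phi_b$ |
|---|---|---|---|
| entry | $(0,1]$ | $0$ | $0$ |
| cover $i$ | $(v_i-2,\,v_i]$ | $T$ | $U$ |
| link $i$ | $(v_i,\,v_i+2]$ | $0$ | $0$ |
| skip $i$ | $(v_i-2,\,v_i+2]$ | $T$ | $0$ |

Class $b$ has one deadline $W_b+t_0$ of weight $w_{q_b}$. Its service rate is $\mu_b=1/2$ for the entry class, and $\mu_b=1+(2p_b+1)\varepsilon\in[1,2]$ otherwise. Thus
$$f_k-\mu_b\ge\varepsilon\ \text{ for }k>p_b,\qquad \mu_b-f_k\ge\varepsilon\ \text{ for }1\le k\le p_b.\tag{1}$$
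Its arrival rate $\lambda_b$ is a power of two in $[e^{-a_b}/4,\,e^{-a_b}]$, where
$$a_b=\phi_b+D\sum_{p_b<k\le q_b}(f_k-\mu_b)\ \ge\ U.\tag{2}$$

The rare classes have exponentially small load, so $1-\rho\ge T^{-2}/2$. There are $O(\nu^2)$ classes, and each number has $O(\nu^{10}U)$ bits. The instance is therefore computable in polynomial time, and
$$N=O(\nu^{12}U),\qquad R=e^{o(U)}.\tag{3}$$

The analysis, but not the construction, uses the quantity
$$z=\tfrac U2\max\{\kappa+1-\tau,\,0\}\in[0,\Theta/2].$$
If $\tau>\kappa$ then $z=0$. If $\tau\le\kappa$ then $z\ge U/2$.

### 3.2 Two probability estimates

The fast classes behave like deterministic fluids. Let $\Omega$ be the event that, for every fast class and every interval in $[0,H]$, the arriving work is within $1/4$ of its mean.

**Lemma 3.1.** $\mathbb P(\Omega^c)\le e^{-H}$.

*Proof.* Let $M(t)$ be the centered work of a fast class $j$ arriving by time $t\le H$. This is a martingale. For $\xi=\pm H^2$,
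$$\log\mathbb E e^{\xi M(t)}=\frac{\rho_jt\,\xi^2}{\Lambda-\xi}\le2H.$$
Doob's inequality gives $\mathbb P(\sup_{t\le H}|M(t)|>1/8)\le2e^{2H-H^2/8}$. A union bound over the fast classes finishes the proof. ∎

All relevant randomness therefore lies in the rare jobs. We also use $b$ to denote an individual rare job, which inherits the parameters of its class and has size $S_b$. Define the *surprise*
$$I=\sum_{\text{rare jobs }b\text{ arriving in }[0,H]}(a_b+\mu_bS_b).$$

**Lemma 3.2.** *Uniformly for $0\le x\le\ell_n$, we have $\mathbb P(I\ge x)\le e^{-x+o(U)}$.*

*Proof.* Let $\eta=U^{-1/2}$. Each $\mu_bS_b$ is $\mathrm{Exp}(1)$, so the compound Poisson formula gives
$$\log\mathbb Ee^{(1-\eta)I}\le H\sum_b\frac{\lambda_be^{(1-\eta)a_b}}{\eta}\le H(3\nu+1)\sqrt U\,e^{-\sqrt U}=o(1).$$
Apply Markov's inequality, noting that $\eta\ell_n=O(\nu^{10}\sqrt U)=o(U)$. ∎

### 3.3 An index policy of cost $e^{z+o(U)}$

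Define thresholds
$$h_0=0,\qquad h_k=kD+\Theta-2z\quad(1\le k<n),\qquad h_n=t_0.$$
Consider the following non-decreasing index policy.

- A bulk job's index is its age.
- A rare job $b$ has index $h_{q_b-1}$ before age $W_b$, and $h_{q_b}$ from then on.
- A job of edge class $\{i,i'\}$, where $i<i'$, has index $h_1+2$ before age $(i-1)T$. It then has index $h_{v_i}$ until age $(i'-1)T$, and $h_{v_{i'}}$ from then on.

Let $A(s)$ be the age of the oldest bulk job at time $s$, or $0$ if there is none. This process is right-continuous and has no upward jumps.

In Lemmas 3.3–3.5, fix a sample path in $\Omega$ on which the system is empty at some time in $[0,H]$. We consider only times between that moment and $H$.

**Lemma 3.3.** *Suppose a job is present throughout $[s-t_0,s]$ with index at least $g$, where $1\le g\le t_0$. Then $A(s)\ge g-1$.*

*Proof.* On $\Omega$, a bulk job arrives in $(s-g,s-g+1]$. Its index stays below $g$ until time $s$, so it receives no service by then. ∎

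Each rare or edge deadline of weight $w_q$ falls $t_0$ after the job's index reaches $h_q$. The bulk deadline is $h_n$. Hence
$$\text{a weight }w_q\text{ is being paid at time }t\quad\Longrightarrow\quad A(t)\ge h_q-1.\tag{4}$$

We now bound the surprise needed for $A$ to get this high. Suppose $A(t)\ge h_q-1$. Define
$$\sigma_k=\sup\{s\le t:A(s)\le h_k\}\quad(0\le k<q),\qquad\sigma_q=t.$$
For $k<q$ we have $A(\sigma_k)=h_k$, and only jobs of index greater than $h_k$ are served in $(\sigma_k,t]$. Call $(\sigma_{k-1},\sigma_k]$ *phase $k$*. A rare job $b$ can be served in phase $k$ only if $k\le q_b$.

**Lemma 3.4 (Work balance).** *Let $0\le j<k\le q$. Let $X$ and $Y_e$ be the service given during $(\sigma_j,\sigma_k]$ to rare jobs and to edge class $e$, respectively. Then*
$$X\ge h_k-h_j-3+\sum_e\big(\rho_e(\sigma_k-\sigma_j)-Y_e\big),$$
*and every term of the sum is at least $-2$.*

*Proof.* Write $\Delta=\sigma_k-\sigma_j$. The server is busy throughout the interval. Bulk jobs are served in order of arrival, so those served here arrived in $[\sigma_j-h_j,\ \sigma_k-A(\sigma_k)]$. Their work is at most $\rho_0(\Delta-h_k+h_j+1)+1/4$. The inequality follows because $1-\rho_0\ge\sum_e\rho_e$ and $(1-\rho_0)t_0\le1$.

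For the second claim, let $d$ be the least age at which the index of class $e$ exceeds $h_j$. If there is no such age, then $Y_e=0$. Otherwise the index is at least $h_j+2$ from age $d$ on. By Lemma 3.3, no class $e$ job has age $d+t_0$ or more at time $\sigma_j$. The class $e$ jobs served therefore arrived in $[\sigma_j-d-t_0,\ \sigma_k-d]$. This gives $Y_e\le\rho_e(\Delta+t_0)+1/4\le\rho_e\Delta+2$. ∎

The next lemma is the core of the reduction. It covers every number, order and timing of rare arrivals.

**Lemma 3.5.** *If $A(t)\ge h_q-1$, then $I\ge\ell_q-z-O(\nu^3)$.*

*Proof.* **Step 1: charging the surprise to phases.** Let $x_{bk}$ be the service that rare job $b$ receives in phase $k$, and let $X_k=\sum_bx_{bk}$. Lemma 3.4 gives
$$X_1\ge D+\Theta-2z-O(\nu^2),\qquad X_k\ge D-O(\nu^2)\quad(2\le k\le q).\tag{5}$$
Normalize by setting $\bar x_{bk}=Dx_{bk}/X_k$ for $k\le q$, and $\bar x_{bk}=0$ for $k>q$. Then $0\le\bar x_{bk}\le D$, and $\sum_b\bar x_{bk}=D$ for $k\le q$. Measure how far job $b$ is from filling exactly its own interval by
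$$\mathrm{dev}_b=\sum_{k=1}^n\big|\bar x_{bk}-D\mathbf 1\{p_b<k\le q_b\}\big|.$$
By (2) and then (1),
$$a_b+\sum_k(\mu_b-f_k)\bar x_{bk}=\phi_b+\sum_{p_b<k\le q_b}(f_k-\mu_b)(D-\bar x_{bk})+\sum_{k\le p_b}(\mu_b-f_k)\bar x_{bk}\ \ge\ \phi_b+\varepsilon\,\mathrm{dev}_b.$$

Also, $\sum_b\mu_b(x_{bk}-\bar x_{bk})=\bar\mu_k(X_k-D)$, where $\bar\mu_k$ is a weighted average of the rates of the rare jobs served in phase $k$. Entry jobs are served in no phase after the first. Thus $\bar\mu_1\in[1/2,2]$, and $\bar\mu_k\in[1,2]$ for $k\ge2$.

Since $S_b\ge\sum_kx_{bk}$, summing over all rare jobs that arrive in $[0,H]$ and using (5) gives
$$I\ge F_q+\frac\Theta2-z+\sum_{k=2}^q(X_k-D)+\sum_b(\phi_b+\varepsilon\,\mathrm{dev}_b)-O(\nu^3).\tag{6}$$
For $q<n$, the lemma follows from (5) and (6). From now on let $q=n$. We may assume $I<\ell_n$.

**Step 2: the rare jobs form a chain.** By (5) and (6), $\varepsilon\sum_b\mathrm{dev}_b=O(\nu^3U)$. Hence $\sum_b\mathrm{dev}_b=O(\nu^8U)<D$. Since $\sum_b\bar x_{bk}=D$, each level $k$ lies in the interval of exactly one rare job, and that job is served in phase $k$.

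The rare jobs therefore consist of one entry job and, for each vertex, either a skip job or a cover job and a link job. Let $Q$ be the set of vertices with a cover job, so that $\sum_b\phi_b=U|Q|$. Order the rare jobs by their intervals.

Each job $b$ is served at some time $s$ in phase $q_b$. Its index then exceeds $h_{q_b-1}$, so its age is at least $W_b$. The next job $b'$ has index at least $h_{q_b+1}$ at every age, so $b'$ is absent at time $s$. Since $b'$ is served in a later phase, it arrives after $s$. By induction,
$$t\ \ge\ (\text{arrival time of }b)+(\text{sum of the waits of }b\text{ and all later jobs}).\tag{7}$$

**Step 3: uncovered edges receive less service.** Fix a vertex $i$. The link or skip job of $i$ always has index at least $h_{v_i+1}$, and it is served after $\sigma_{v_i}$. By Lemma 3.3, it arrived after $\sigma_{v_i}-t_0$. Then (7) gives
$$\sigma_{v_i}-(i-1)T\le t-\nu T+T\mathbf 1\{i\in Q\}+t_0.\tag{8}$$
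Similarly, the second job of the chain always has index at least $h_2$, and it is served after $\sigma_2$. So every time $s\le t$ with $A(s)\le h_1+2$ satisfies
$$s\le t-\nu T+t_0.\tag{9}$$

Let $\chi_e=1$ if $e$ has an endpoint in $Q$, and $\chi_e=0$ otherwise. Consider a class $e$ job served in $(\sigma_1,t]$. By Lemma 3.3, it arrived after $\sigma_1-t_0$.

If it is served with index $h_1+2$, then (9) bounds the time of that service. If it is served with index $h_{v_i}$, then this happens by time $\sigma_{v_i}$ and at age at least $(i-1)T$, so (8) bounds its arrival time. In both cases it arrived by $t-\nu T+T\chi_e+t_0$.

These arrival times range over an interval that is nonempty, by (9) with $s=\sigma_1$. The service $Y_e$ given to class $e$ in $(\sigma_1,t]$ therefore satisfies
$$\rho_e(t-\sigma_1)-Y_e\ge2U(\nu-\chi_e)-1.$$
Since $h_n-h_1=(n-1)D+2z$, Lemma 3.4 yields
$$\sum_{k=2}^n(X_k-D)\ge2z+2U(\nu-1)|\mathcal E|+2U\sum_e(1-\chi_e)-O(\nu^2).$$
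Adding to $Q$ one endpoint of each uncovered edge gives a vertex cover, so $|Q|+2\sum_e(1-\chi_e)\ge\tau$. Substituting into (6),
$$I\ge\ell_n+z-U(\kappa+1-\tau)-O(\nu^3)\ge\ell_n-z-O(\nu^3).\qquad∎$$

**Proposition 3.6.** $\mathrm{OPT}_{\rm index}\le e^{z+o(U)}$.

*Proof.* The policy regenerates whenever the system empties. Its cost is therefore the expected cost rate at time $H$ in the stationary system.

Kingman's bound [15] states that the stationary M/G/1 workload $Z$ satisfies $\mathbb P(Z>x)\le e^{-\xi x}$ whenever $\xi>0$ and $\lambda(\mathbb Ee^{\xi S}-1)\le\xi$. Here $\lambda$ is the total arrival rate and $S$ is a generic size. All service rates are at least $1/2$, so
$$\lambda(\mathbb Ee^{\xi S}-1)\le\frac{\rho\,\xi}{1-2\xi}\qquad(0<\xi<1/2),$$
and we may take $\xi=(1-\rho)/2$. This has two consequences.

First, let $J$ be the number of jobs present. Given the jobs present, each has mean remaining size at least $1/\Lambda$. Hence $\mathbb EJ^2\le\Lambda^2\,\mathbb EZ^2=\mathrm{poly}(\nu)$.

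Second, if the system is never empty in $[0,H]$, then the initial workload plus the arriving work is at least $H$. A Chernoff bound with parameter $(1-\rho)/4$ bounds this probability by $2e^{-(1-\rho)^2H/8}\le2e^{-T^2/32}$.

Call a path *exceptional* if $\Omega$ fails, the system is never empty in $[0,H]$, or more than $2\Lambda H$ jobs arrive in $[0,H]$. Exceptional paths have probability $O(e^{-T^2/32})$, while all weights are $e^{O(t_0)}$. By Cauchy–Schwarz, they contribute $o(1)$ to the cost.

On all other paths, (4) and Lemma 3.5 apply. By Lemma 3.2, these paths contribute at most
$$2\Lambda H\sum_{q=1}^nw_q\,\mathbb P\big(I\ge\ell_q-z-O(\nu^3)\big)\le e^{z+o(U)}.\qquad∎$$

### 3.4 A lower bound for every policy

We now exhibit a chain of rare jobs that forces a missed deadline. Its first job will also serve as a test of the policy.

Fix a policy, any history up to time $0$, and $y\in[0,\Theta]$. Let $x_1=D+\Theta-2y$, and define two events:

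- $E_1$: exactly one entry job arrives in $[0,1]$ with size in $[x_1,x_1+1]$.
- $B_1$: at time $t_0+2$, some job present is at least one time unit past a deadline of weight $w_1$.

Set $\beta(y)=\mathbb P(B_1\mid E_1)$, and let $C_H$ be the expected cost incurred in $[0,H]$.

**Proposition 3.7.** *We always have $C_H\ge\beta(y)\,e^{y-O(\nu)}$. If moreover $\gamma\ge0$ and $y+\gamma\le2z-U/20$, then*
$$C_H\ge\big(0.9-\beta(y)\big)\,e^{\gamma-O(\nu)}.$$

*Proof.* Let $Q$ be a minimum vertex cover. List the entry class, followed for each vertex $i$ in turn by its cover and link classes if $i\in Q$, and by its skip class otherwise. Number these classes $1,\dots,r$, and write $q_k,a_k,\mu_k,W_k,\phi_k$ for their parameters. For the first claim, take $\gamma=0$.

Define sizes $x_k$ by
$$\sum_{j\le k}(a_j+\mu_jx_j)=\begin{cases}\ell_1-y,&k=1,\\ \ell_{q_k}-\gamma,&k\ge2.\end{cases}\tag{10}$$
This agrees with the definition of $x_1$. For $k\ge2$, equation (2) gives
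$$x_k=(q_k-q_{k-1})D+\frac{K\mathbf 1\{k=r\}-\phi_k-(\gamma-y)\mathbf 1\{k=2\}}{\mu_k}>0.$$
Here $\mu_k=1+O(\nu^{-4})$, and the absolute values of the numerators sum to $O(\nu^3U)$. Therefore
$$\sum_kx_k=t_0+K-U\tau-y-\gamma+o(U).\tag{11}$$

Let $s_1=0$ and $s_{k+1}=s_k+W_k+t_0+2$, and put $s^*=s_{r+1}=\nu T+O(\nu t_0)$. Extend the earlier definitions as follows:

- $E_k$: exactly one class $k$ job arrives in $[s_k,s_k+1]$ with size in $[x_k,x_k+1]$.
- $B_k$: at time $s_{k+1}$, some job present is at least one time unit past a deadline of weight $w_{q_k}$.

Let $\beta_k=\mathbb P(B_k\mid E_1\cap\dots\cap E_k)$. The events $E_k$ are independent, and each has probability at least a constant times $e^{-a_k-\mu_kx_k}$. On $B_k$, a cost of at least $w_{q_k}$ is paid in $[s_{k+1}-1,s_{k+1}]$. By (10),
$$C_H\ge e^{-O(\nu)}\Big(\beta_1e^y+\sum_{k\ge2}\beta_ke^\gamma\Big).$$
This proves the first claim. For the second, it suffices to show that $\sum_k\beta_k\ge0.9$.

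Suppose that $\Omega$ and all the $E_k$ occur, but no $B_k$ does. Then the following work is complete by time $s^*$.

- All $r$ jobs specified by the events $E_k$ are complete.
- All edge jobs arriving in $[0,T]$ are complete. Indeed, each edge has an endpoint $i\in Q$. If $k$ is the cover class of $i$, then $s_{k+1}\ge iT+t_0+2$, so any such job still present would trigger $B_k$.
- All bulk jobs arriving in $[0,s^*-t_0-1]$ are complete, since $B_r$ fails.

Hence
$$\sum_kx_k+2U|\mathcal E|+\rho_0(s^*-t_0-1)-O(\nu^2)\le s^*.$$
We have $(1-\rho_0)s^*=2U\nu|\mathcal E|+o(1)$. The hypothesis forces $z>0$, so $2z=U(\kappa+1-\tau)$. Together with (11), these facts give $2z-y-\gamma\le o(U)$, which contradicts the hypothesis.

So on $\Omega\cap E_1\cap\dots\cap E_r$, some $B_k$ occurs. The event $\Omega$ is independent of the $E_k$. Since the policy is non-anticipating, conditioning further on $E_{k+1},\dots,E_r$ does not change $\beta_k$. A union bound gives $\sum_k\beta_k\ge\mathbb P(\Omega)\ge0.9$. ∎

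### 3.5 Proving Theorem 1.1

*Proof of (a).* If $\tau>\kappa$, Proposition 3.6 gives $\mathrm{OPT}_{\rm index}\le e^{o(U)}$.

If $\tau\le\kappa$, apply Proposition 3.7 with $y=\gamma=z-U/40$ to each consecutive window of length $H$. At least one of $\beta(y)$ and $0.9-\beta(y)$ is $0.45$ or more. Since $z\ge U/2$, we obtain $\mathrm{OPT}\ge e^{0.4U}$. By (3), the choice $c=2^{\lceil U/10\rceil}$ proves the claim. ∎

*Proof of (b).* Suppose an efficient policy $\pi$ always has cost at most $R\cdot\mathrm{OPT}_{\rm index}$. By (3) and Proposition 3.6, $\mathrm{Cost}(\pi)\le e^{z+o(U)}$.

Start from an empty system, and let $C_{\rm bp}$ be the expected cost of one busy period. The renewal-reward theorem gives $\mathrm{Cost}(\pi)=\lambda(1-\rho)C_{\rm bp}$. On average at most $\lambda H$ busy periods start in $[0,H]$, so $C_H\le\lambda HC_{\rm bp}$. Consequently
$$C_H\le\frac{H}{1-\rho}\,\mathrm{Cost}(\pi)\le e^{z+o(U)}.$$

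Take $y=U/4$.

- If $\tau>\kappa$, then $z=0$, and the first bound of Proposition 3.7 forces $\beta(y)<1/3$.
- If $\tau\le\kappa$, take $\gamma=2z-3U/10\ge z+U/5$. The second bound forces $\beta(y)>2/3$.

The events $E_1$ and $B_1$ are defined without knowing $\tau$. We can therefore decide Vertex Cover by repeatedly simulating $\pi$ on $[0,t_0+2]$ conditional on $E_1$. With high probability, a simulation involves polynomially many events.

Polynomial precision suffices. Each event time is an integer combination of sampled arrival times and sizes plus a rational offset, all with polynomially many bits. There are $2^{\mathrm{poly}(\nu)}$ such expressions. By a union bound, polynomially many bits of each sample determine every comparison and rounding with probability $1-o(1)$. Thus Vertex Cover is in BPP. ∎

## 4 Exact Hardness with Identically Distributed Sizes

This section proves Theorem 1.2, with notation independent of Section 3. Section 4.1 shows that non-decreasing holding costs can express time-dependent rewards. Section 4.2 encodes a formula in such rewards.

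All sizes are now $\mathrm{Exp}(1)$. During a busy period, departures occur at the points of a rate-one Poisson process, which we call *ticks*. A non-idling policy only determines which job each tick removes.

### 4.1 From rewards to holding costs

Give each class $j$ a continuous piecewise linear reward function $r_j\ge0$ that vanishes outside $[0,L]$. Let $0=u_0<\dots<u_J=L$ include all their breakpoints, and let $\Gamma$ bound all their slopes in absolute value.

Set $g(u)=(2l+1)\Gamma$ on $[u_l,u_{l+1})$ and $c_{\max}=2J\Gamma$. Using right derivatives, define
$$c_j(t)=\begin{cases}0,&t<L,\\ g(t-L)-r_j'(t-L),&L\le t<2L,\\ c_{\max},&t\ge2L.\end{cases}$$
On the $l$th piece, $c_j$ lies in $[2l\Gamma,(2l+2)\Gamma]$. So it is a non-decreasing step function.

Given a set of jobs, consider the following *reward problem*. There are no arrivals, and the clock starts at $u=1/2$ with a tick. Removing a class $j$ job at time $u$ earns $r_j(u)$. Let $\Phi(j)$ be the optimal expected reward given that the initial tick removes job $j$.

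**Lemma 4.1.** *Suppose all ages in state $x$ lie in $[L+\frac12,\,L+\frac12+\eta]$. For any stable arrival rates there is a constant $C$, independent of $j$, such that*
$$|V(x-j)+\Phi(j)-C|\le|x|\,c_{\max}\,\eta.$$

*Proof.* Call the jobs of $x-j$ *old* and later arrivals *new*. New jobs cost nothing during the next $L$ time units. After that, every old job pays the maximum rate $c_{\max}$. Let $V^0(x-j)$ be the least expected cost during those $L$ time units when there are no arrivals.

Given any policy $\pi$, construct $\pi'$ as follows. It first removes all old jobs, optimally for $V^0$, while simulating $\pi$. At each later tick, it removes a new job that $\pi$ has removed by then. One is available, because $\pi$ has removed at least as many new jobs as $\pi'$ needs.

During the first $L$ time units, $\pi'$ costs no more than $\pi$ in expectation. Indeed, ticks spent on new jobs save nothing then, and arrivals act only as independent randomization. Afterwards, $\pi'$ holds the same number of jobs as $\pi$, with some old jobs replaced by new ones, so again it costs no more.

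Serving old jobs first is therefore optimal. When this is done, the cost after time $L$ depends on the old jobs only through their number. Thus $V(x-j)-V^0(x-j)$ does not depend on $j$.

Suppose first that all ages equal $L+1/2$, and extend $g$ by $c_{\max}$ beyond $L$. A class $i$ job removed at clock time $u$ contributes
$$\int_{1/2}^{\min(u,\,L+1/2)}g(s)\,ds+r_i(1/2)-r_i(u)$$
to $V^0$. This also holds for job $j$, which is removed at $u=1/2$. Summed over all jobs of $x$, the first two terms do not depend on the policy. This proves the claim for $\eta=0$.

Finally, shifting a job's age by at most $\eta$ changes its cost under any fixed schedule by at most $c_{\max}\eta$. ∎

### 4.2 Encoding the formula

Take a quantified formula in conjunctive normal form, with variables $y_1,\dots,y_\nu$ in quantifier order and $m$ clauses. Deciding its truth is PSPACE-complete [14]. We may assume that $\nu$ is large. Add an existential variable $y_0$ in front.

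Create one class and one job for each literal. A literal will count as true if its job is kept. With $\alpha=6^{-\nu}/2$, form $M=\nu+m+2$ weighted clauses:

- the pair $\{y_i,\neg y_i\}$, of weight $3$, for each $0\le i\le\nu$;
- each original clause with $y_0$ added, of weight $1$;
- the clause $\{\neg y_0\}$, of weight $\alpha$.

Add $10M$ *filler* jobs from a class with zero reward.

*Stage $i$* is the interval $[i,i+1)$. If $y_i$ is existential, both its literals have *ideal reward* $1$ during stage $i$. If $y_i$ is universal, then $y_i$ has ideal reward $2$ in the first half of the stage, and $\neg y_i$ has ideal reward $1$ in the second half. Ideal rewards are zero elsewhere.

Let $\xi=\alpha/(100M^2)$ and $L=\nu+2$. To obtain the actual rewards, replace each block of ideal reward by the trapezoid beneath it with ramps of width $\xi$. In addition, give each weighted clause its own window of length $\xi$ in $[\nu+1,\ \nu+1+M\xi]$. On that window, each literal of the clause has a triangular reward whose area is the clause's weight.

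**Lemma 4.2.** *If the formula is true, $\Phi$ is maximized by removing $y_0$. If it is false, $\Phi$ is maximized by removing $\neg y_0$. In both cases, every other choice is worse by at least $0.9\alpha$.*

*Proof.* Let $S$ be the set of literals present at time $\nu+1$. Define the *score* as the total ideal reward plus the weight of the clauses that meet $S$.

Ticks have rate one, so a clause window yields expected reward at most the clause's weight. It yields nothing if the clause misses $S$. The expected reward of any policy is therefore at most its expected score.

*An upper bound on the score.* Let $Z_i$ be $3$ plus the largest ideal reward offered at a single tick of stage $i$, with $Z_i=3$ if there is no tick. The ideal rewards of $y_i$ and $\neg y_i$, together with their pair clause, contribute at most $Z_i$. This is immediate if at most one of the two is removed. If both are removed, they earn at most $3$ and the pair clause is lost.

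With $Z=m+\sum_iZ_i$, it follows that
$$\text{score}\le Z+\alpha\mathbf 1\{\neg y_0\in S\}.\tag{12}$$
The shortfall in (12) is at least $1$ unless every stage attains $Z_i$ and every clause of weight $1$ meets $S$.

*Greedy policies.* A greedy policy uses the first tick of each stage on a literal with positive ideal reward, and the other ticks on fillers. It uses the first tick in the clause windows on a literal of that window's clause, if one is present. Unless the fillers run out, it attains every $Z_i$.

Compare its expected reward with the expected score it would have with unlimited fillers. The ramps lose at most $3M\xi$. Using only one tick in the clause windows loses at most $3M^2\xi$. Running out of fillers loses $O(Me^{\nu+1}2^{-10M})$. The total loss is less than $\alpha/10$.

We now consider the possible initial choices.

1. *Remove $\neg y_0$.* Keeping $y_0$ meets every clause of weight $1$. Hence $\mathbb EZ-\alpha/10\le\Phi(\neg y_0)\le\mathbb EZ$.

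2. *Remove $y_0$, when the formula is true.* Play greedily, following a winning existential strategy. A stage without ticks leaves both literals present, which is consistent with either value. Hence $\Phi(y_0)\ge\mathbb EZ+0.9\alpha$.

3. *Remove $y_0$, when the formula is false.* Fix a winning universal strategy. Consider the event that each stage $1,\dots,\nu$ has exactly one tick, and that each universal tick falls in the half that this strategy prescribes given the earlier removals. Each stage satisfies its condition with conditional probability at least $e^{-1}/2>1/6$. On this event, either some stage misses $Z_i$, or $S$ is an assignment that falsifies an original clause. By (12), $\Phi(y_0)\le\mathbb EZ+\alpha-6^{-\nu}=\mathbb EZ-\alpha$.

4. *Remove any other job.* With probability $e^{-1/2}$, stage $0$ has no further tick and misses $Z_0$. The value is then at most $\mathbb EZ+\alpha-e^{-1/2}$.

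Comparing these bounds proves the lemma. ∎

*Proof of Theorem 1.2.* Build the holding costs from these rewards as in Section 4.1. All numbers have polynomially many bits. Let the box consist of the states containing exactly the jobs above, with ages in $[L+\frac12,\,L+\frac12+\eta]$, where $\eta=\alpha/(10|x|c_{\max})$.

By Lemmas 4.1 and 4.2, throughout the box the optimal action is $y_0$ if the formula is true and $\neg y_0$ otherwise. Every other action is worse by at least $\alpha/2$.

For a non-idling stationary policy, time-average cost is a fixed multiple of the expected cost of a busy period. Nothing before the first tick of a busy period depends on the policy. When all arrival rates are positive, the state seen by that tick has positive density on the box. A policy that errs on a subset of positive volume can therefore be strictly improved. ∎

## 5 Conclusion

With an unbounded number of classes and two deadlines per class, both the optimal cost and the index-optimal cost of the TVHC problem are NP-hard to approximate within $2^{N^{1-\delta}}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy achieves that ratio. Under this assumption, any guarantee of this strength for an efficient extension of LookAhead must restrict the instances.

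Our reductions leave several restrictions open. Both need many classes. Theorem 1.1 also needs load near one, unequal service rates and very large penalties, so it does not address approximation at fixed load or for slowly growing costs. Finally, the second deadline of an edge class is what lets either endpoint cover the edge. We do not know whether one deadline per class is already hard.

## References

[1] K. Gurushankar, Z. Li, M. Harchol-Balter, A. Scheller-Wolf. LookAhead: The optimal non-decreasing index policy for a time-varying holding cost problem. arXiv:2601.08960, 2026.

[2] J. A. Van Mieghem. Dynamic scheduling with convex delay costs: The generalized $c\mu$ rule. *Annals of Applied Probability* 5, 1995.

[3] Z. Li, K. Gurushankar, M. Harchol-Balter, A. Scheller-Wolf. Improving upon the generalized $c\mu$ rule: A Whittle approach. arXiv:2504.10622, 2025.

[4] D. R. Cox, W. L. Smith. *Queues*. Methuen, 1961.

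[5] Z. Scully, M. Harchol-Balter. The Gittins policy in the M/G/1 queue. arXiv:2111.10703, 2021.

[6] H. Ouyang, N. T. Argon, S. Ziya. Assigning priorities (or not) in service systems with nonlinear waiting costs. *Management Science*, doi:10.1287/mnsc.2020.3952, 2021.

[7] A. L. Stolyar, K. Ramanan. Largest weighted delay first scheduling: Large deviations and optimality. *Annals of Applied Probability* 11, 2001.

[8] C. H. Papadimitriou, J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research* 24, 1999.

[9] B. Moseley, K. Pruhs, M. Uetz, R. Zhou. Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425, 2026.

[10] N. Bansal, K. Pruhs. The geometry of scheduling. *SIAM Journal on Computing* 43, 2014.

[11] C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences* 31, 1985.

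[12] C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. arXiv:2102.10261, 2021.

[13] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[14] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. In *Proceedings of STOC*, 1973.

[15] J. F. C. Kingman. A martingale inequality in the theory of queues. *Proceedings of the Cambridge Philosophical Society* 60, 1964.
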